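# Width Buys Depth in DeepGRAND: A Kaplan–Yorke Law for Over-smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepGRAND slows graph diffusion by multiplying the velocity of each feature channel by the $\alpha$-th power of that channel's norm, so every channel keeps its own clock. We ask whether separate clocks achieve anything that one slow clock would not. At fixed width they do not: for generic inputs, the model is asymptotically GRAND at logarithmic depth. When the width grows with the depth $T$, they do. For a Gaussian encoder and any irreducible attention matrix, we determine the exact decay exponents of the eigenvalues of the feature kernel at polynomial and infinite width. At infinite width the $k$-th eigenvalue is $T^{-D_k/\alpha}$ up to logarithms, where $D_k\le k+1$ is given by a formula of Kaplan–Yorke type. For radial attention we also prove a lower bound that holds at every depth and is independent of the graph and its size.

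## 1 Introduction

Deep graph neural networks (GNNs) tend to make node representations indistinguishable, a phenomenon called over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). Graph Neural Diffusion (GRAND; Chamberlain et al., 2021) replaces layers by a heat flow, and its linear version over-smooths exponentially fast. The paper *DeepGRAND: Deep Graph Neural Diffusion* adds a damping $\epsilon$ and a norm-dependent speed to this flow. For radial attention, it proves that feature norms then decay only polynomially.

A slower decay need not mean better features, since any flow can be slowed by relabelling its depth. One detail of DeepGRAND is not a relabelling, however: the norm is taken separately in each column. This paper determines what that choice does to over-smoothing.

### 1.1 Main contributions and outline

Let $\gamma$ be the spectral gap of the attention matrix, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the feature kernel.

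1. We compute the decay exponent of $\lambda_k$ as a function of the width. For $\epsilon>0$, the ratio $\lambda_2/\lambda_1$ improves from at most $T^{-2\gamma/(\alpha\epsilon)+o(1)}$ at fixed width to $T^{-\gamma/(\alpha(\gamma+\epsilon))+o(1)}$ at large width. With a shared clock, width gives no improvement.

2. We find the critical width for keeping $k$ well-conditioned channels at depth $T$. It is at most $T^{(k-1)/\alpha}$ on every graph.

3. We give the infinite-width exponents in closed form. In the limiting path example of Section 5 they grow like $k^{2/3}$, against $k^2$ for GRAND. No relabelling of depth can produce this change.

4. We prove a non-asymptotic, graph-independent lower bound on the kernel spectrum for radial attention.

**Organization.** Section 2 fixes the setting. Section 3 treats fixed width and shared clocks. Section 4 states the main results, and Section 5 works out two examples. Proofs are in Appendix A. Appendix B treats attention computed from the encoded features.

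### 1.2 Related work

**Over-smoothing and rank collapse.** Exponential collapse is known for convolutional and attention-based GNNs (Oono & Suzuki, 2020; Wu et al., 2023; Roth & Liebig, 2023) and for infinite-width tangent kernels (Huang et al., 2022). It can be prevented by residual connections or batch normalization (Scholkemper et al., 2025), or by large weight variance in wide nonlinear networks (Epping et al., 2024). DeepGRAND has no source term, centring or channel mixing, so these results do not apply to it. Its existing guarantee concerns column norms and is compatible with features of rank one.

**Rare initial conditions.** The effect of unlucky starting vectors on the average error of the power method was studied by Kuczyński & Woźniakowski (1992) and Del Corso & Manzini (1997). Those works concern the leading eigenpair of a symmetric matrix after a prescribed number of steps. The closest probabilistic work is that of Bakhtin & Chen (2019a,b) on rare exits from a repelling equilibrium. Our function $J$ and thresholds $\beta_k$ are analogues, for a contracting flow, of their exponents. We know of no earlier determination of the kernel spectrum produced by such clocks, at finite or infinite width.

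**Tools.** Removing a scalar nonlocal coefficient by a time change is standard for Kirchhoff-type parabolic equations (Gobbino, 1999). The form of our exponent is that of the dimension formula of Kaplan & Yorke (1979). Our graph-independent bound uses the waist inequality of Gromov (2003), in the version for odd maps due to Akopyan & Karasev (2018).

## 2 Background

**Notation.** The graph has $n$ nodes and the model has $d$ channels, which are the columns of $X\in\mathbb R^{n\times d}$. We write $X_S$ for the columns indexed by $S$, and $\|\cdot\|$ for the Euclidean and operator norms. The $k$-th largest eigenvalue and singular value are $\lambda_k$ and $\sigma_k$. For random $Z_T$, the statement $Z_T=T^{-a+o(1)}$ means that $\log Z_T/\log T\to-a$ in probability. We set $1/0=\infty$.

### 2.1 GRAND and DeepGRAND

Let $A$ be an irreducible right-stochastic matrix with stationary distribution $\pi$. It need not be symmetric or diagonalizable. Linear GRAND is the flow $\dot X=(A-I)X$. In DeepGRAND, each column $x$ of $X$ follows

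$$\dot x=-\|x\|^\alpha Mx,\qquad M=(1+\epsilon)I-A,\tag{1}$$

where $\alpha>0$. The original model has $\epsilon>0$, and we also allow $\epsilon=0$.

We call the real parts of the eigenvalues of $M$, listed with multiplicity, its *rates*. By the Perron–Frobenius theorem they satisfy

$$\epsilon=\mu_1<\mu_2\le\dots\le\mu_n .$$

The spectral gap is $\gamma=\mu_2-\mu_1$.

### 2.2 The feature kernel

We study the model at initialization. Thus $X(0)=FW$, where $F\in\mathbb R^{n\times f}$ holds the raw features and $W\in\mathbb R^{f\times d}$ has independent standard Gaussian entries. A single channel starts at $x(0)=Fw$ with $w\sim N(0,I_f)$. Define

$$K_{T,d}=\frac1d X(T)X(T)^\top,\qquad K_{T,\infty}=\mathbb E\,x(T)x(T)^\top .$$

The ratios $\lambda_k/\lambda_1$ of these kernels measure collapse independently of the overall feature scale. Throughout, $2\le k\le n$ is fixed, and we require that the input excite the relevant modes.

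**Assumption 1.** *Let $P$ be the real spectral projection of $M$ for the rates at most $\mu_k$. Then $PF$ and $P$ have the same range.*

This holds for every $k$ if $F$ has rank $n$. For a given $A$, it holds for almost every $F$ once $f\ge\operatorname{rank}P$.

## 3 Is DeepGRAND just GRAND on a slower clock?

For $x(0)\ne0$, put $y(u)=e^{-uM}x(0)$. Differentiation shows that the solution of (1) is

$$x(T)=y(\tau),\qquad\text{where}\quad H(\tau)=T,\quad H(t)=\int_0^t\|y(u)\|^{-\alpha}\,du.\tag{2}$$

Since $y$ is bounded, $H$ increases to infinity and $\tau$ is well defined. We call $\tau$ the *clock* of the channel.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Fix $d$ and $\epsilon>0$, and put $t_T=\log(\alpha\epsilon T)/(\alpha\epsilon)$. Almost surely there is a matrix $Z$ such that*
$$X(T)=(\alpha\epsilon T)^{-1/\alpha}\,e^{t_T(A-I)}\,(Z+o(1)).$$
*In particular, $\lambda_k(K_{T,d})\le T^{-2\mu_k/(\alpha\epsilon)+o(1)}$.*

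*(b) Suppose that all channels share one clock, so that $X=e^{-tM}FW$. As $t,d\to\infty$ at any relative speed, $\lambda_j(XX^\top/d)=e^{-2\mu_jt+o(t)}$ in probability for $j\le k$.*

At fixed width, DeepGRAND is therefore asymptotically a rescaled GRAND, run to depth $t_T$ from modified inputs. With a shared clock, growing the width leaves the rates unchanged. An improvement requires both separate clocks and growing width.

## 4 Wide DeepGRAND

### 4.1 The width–depth law

We first describe the mechanism informally. Put $\delta=T^{-1/\alpha}$ and $L=\log(1/\delta)$. By (2), a clock runs until its channel has shrunk to size about $\delta$. For the clock to read only $sL$, the initial component in mode $j$ must be at most about $\delta^{1-\mu_js}$. This has probability about $\delta^{J(s)}$, where

$$J(s)=\sum_{j=1}^n(1-\mu_js)_+ .$$

If $s\ge1/\mu_k$, such a channel retains amplitude $\delta^{\mu_ks}$ in mode $k$. A network of width $\delta^{-\beta}$ contains such channels when $J(s)<\beta$. This suggests defining

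$$s_k(\beta)=\min\{s\ge1/\mu_k:J(s)\le\beta\},\qquad D_k(\beta)=\min_{s\ge s_k(\beta)}\big(J(s)+2\mu_ks\big).$$

**Theorem 1.** *Let Assumption 1 hold and let $d=T^{\beta/\alpha+o(1)}$, where $\beta>0$ if $\epsilon>0$ and $\beta>1$ if $\epsilon=0$. As $T\to\infty$,*

$$\lambda_k(K_{T,d})=T^{-D_k(\beta)/\alpha+o(1)},\qquad \max_{|S|=k}\sigma_k\big(X_S(T)\big)=T^{-\mu_ks_k(\beta)/\alpha+o(1)} .$$

*The top eigenvalue is of order $T^{-2/\alpha}$ if $\epsilon>0$, and of order $1$ if $\epsilon=0$.*

Take $k=2$ and $\epsilon>0$. Then $\lambda_2/\lambda_1=T^{-(D_2(\beta)-2)/\alpha+o(1)}$. As $\beta$ increases from $0$ to $\gamma/(\gamma+\epsilon)$, the number $D_2(\beta)-2$ falls linearly from $2\gamma/\epsilon$ to $\gamma/(\gamma+\epsilon)$. It is constant thereafter. The first value is unbounded as $\epsilon\to0$, while the second is always less than $1$.

**Corollary 1.** *In Theorem 1, let $\epsilon>0$. The best choice of $k$ channels has condition number $T^{o(1)}$ if and only if*

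$$\beta\ge\beta_k:=\sum_{j<k}\Big(1-\frac{\mu_j}{\mu_k}\Big).$$

Thus width $d$ sustains $k$ independent directions up to depth $d^{\alpha/\beta_k}$, and $\beta_k\le k-1$ on every graph.

**Remark 1.** For $\epsilon=0$ there is a sharp transition at $\beta=1$. In this case $\pi^\top x$ is conserved and $\|\pi\|\le 1$, so $\tau\ge T|\pi^\top x(0)|^\alpha$. With probability tending to one, every channel has $|\pi^\top x(0)|\ge1/(d\log T)$. For $\beta<1$, all clocks then exceed $T^{1-\beta-o(1)}$, and $\lambda_2\le\exp(-T^{1-\beta-o(1)})$. For $\beta>1$, Theorem 1 gives polynomial decay.

### 4.2 The infinite-width kernel

**Theorem 2.** *Under Assumption 1 there is a constant $C$ such that, for all large $T$,*

$$(\log T)^{-C}\le T^{D_k/\alpha}\,\lambda_k(K_{T,\infty})\le(\log T)^{C},$$

*where*

$$D_k=\min_{2\le m\le k}\Big\{m-1+\frac{2\mu_k-\mu_1-\dots-\mu_{m-1}}{\mu_m}\Big\}\le k+1 .\tag{3}$$

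*The top eigenvalue has the same order as in Theorem 1.*

When $\mu_1+\dots+\mu_k\ge2\mu_k$, the exponent $D_k$ is the number of rates, counted fractionally from the smallest, that add up to $2\mu_k$. Equivalently, $D_k+1$ is the Kaplan–Yorke dimension of the list $(2\mu_k,-\mu_1,\dots,-\mu_n)$.

### 4.3 A bound for every graph and every depth

The constants above depend on the graph. That dependence disappears for radial attention, which is the hypothesis of Proposition 3 of the DeepGRAND paper. For a stochastic matrix, radial means $\|A\|=1$.

**Theorem 3.** *Let $F$ have orthonormal columns, let $2\le k\le f$, and let the attention have norm $1$. Assume one of the following.*

*(i) The attention is constant and $\epsilon>0$. Put $\Lambda=1+\frac{\alpha(2+\epsilon)}{\epsilon(1+\alpha)}$.*

*(ii) The attention is any deterministic continuous function $A(t)$, and $1+\epsilon\ge\frac{2+\alpha}{2\sqrt{1+\alpha}}$, for which $\epsilon\ge\alpha^2/8$ suffices. Put $\Lambda=1$.*

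*Then the map $x(0)\mapsto x(T)$ is $\Lambda$-Lipschitz, and for every $T\ge0$,*

$$\sum_{j\ge k}\lambda_j(K_{T,\infty})\ \ge\ \frac{\big(1+(2+\epsilon)\alpha T\big)^{-(k+1)/\alpha}}{9\,(2\Lambda)^{k-1}\,\Gamma\!\big(\tfrac{k+1}2\big)} .$$

No number smaller than $k+1$ works in the exponent for all graphs and parameters. To see this, take $F=I$ and symmetric attention on $k-1$ weakly linked cliques. As the links and $\epsilon$ tend to zero, $\mu_{k-1}/\mu_k\to0$, and (3) gives $D_k\to k+1$.

## 5 Examples

### 5.1 The complete graph

Take $A=\mathbf 1\mathbf 1^\top/n$, $F=I$, $\alpha=2$ and $\epsilon=0$. The coordinate $z=\mathbf 1^\top x/\sqrt n$ is conserved. The energy $h=\|x\|^2-z^2$ satisfies $\dot h=-2(z^2+h)h$, so

$$h(T)=\frac{z^2}{(1+z^2/h(0))\,e^{2z^2T}-1}.$$

Almost every channel over-smooths exponentially. Yet substituting $z=u/\sqrt T$ and applying dominated convergence gives

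$$T^{3/2}\,\mathbb E\,h(T)\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{u^2\,du}{e^{2u^2}-1}=\frac{\zeta(3/2)}8 .$$

This agrees with (3), which gives $D_k=3$ for all $k\ge2$.

### 5.2 The path

The quantity

$$\kappa_k=\lim_{T\to\infty}\frac{\log(\lambda_k/\lambda_1)}{\log(\lambda_2/\lambda_1)}$$

is unchanged by rescaling the features or relabelling the depth. It equals $(\mu_k-\mu_1)/\gamma$ for a shared clock, and $(D_k-2)/(D_2-2)$ for infinitely wide DeepGRAND with $\epsilon>0$.

Take $F=I$ and the symmetric random walk on a path, for which $\mu_j=\epsilon+1-\cos(\pi(j-1)/n)$. Let $\epsilon\to0$ and then $n\to\infty$, so that $\mu_j/\mu_2\to(j-1)^2$. Formula (3) gives the following limits of $\kappa_k$.

| $k$ | 3 | 5 | 10 | 100 | large $k$ |
|---|---|---|---|---|---|
| Shared clock | 4 | 16 | 81 | 9801 | $(k-1)^2$ |
| Wide DeepGRAND | 1.75 | 3.13 | 6.34 | 37.38 | $\sim(6k^2)^{1/3}$ |

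At the same small value of $\lambda_2/\lambda_1$, wide DeepGRAND retains far more of the higher modes.

## 6 Conclusion

The column-wise norm in DeepGRAND matters through the rare channels whose clocks run slowest. These channels let width buy a polynomial amount of depth, and they change the shape of the kernel spectrum.

The results concern random encoders. The required widths are very large for the small values of $\alpha$ favoured in the original experiments, so we do not claim to explain the accuracies reported there. Exact exponents for trained encoders, and for attention recomputed from $X(t)$, remain open.

## A Technical proofs

Recall that $\delta=T^{-1/\alpha}=e^{-L}$. Constants $C$ may depend on all fixed parameters. We write $a\lesssim b$ if $a\le L^Cb$ for all large $T$. "With high probability" means with probability tending to one.

### A.1 Deterministic estimates

The matrix $e^{t(A-I)}$ is stochastic, so its norm is at most $\sqrt n$. Hence, for $u\le t$,

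$$e^{-\|M\|(t-u)}\|y(u)\|\le\|y(t)\|\le\sqrt n\,e^{-\epsilon(t-u)}\|y(u)\|.$$

Inserting these bounds into the definition of $H$ gives

$$\|y(t)\|^\alpha H(t)\le n^{\alpha/2}\min\Big\{t,\frac1{\alpha\epsilon}\Big\},\qquad \|y(t)\|^\alpha H(t)\ge e^{-\alpha\|M\|}\quad\text{if }t\ge1.\tag{4}$$

Let $Q_j$ be the spectral projection for the rates at least $\mu_j$, and put $Q=Q_k$. The Jordan form gives, for $t\ge0$,

$$\|e^{-tM}Q_j\|\le C(1+t)^ne^{-\mu_jt},\quad \|e^{tM}P\|\le C(1+t)^ne^{\mu_kt},\quad \|e^{-tM}(I-P)\|\le Ce^{-\mu_kt}.\tag{5}$$

Since $I-Q_j$ has rank less than $j$, every matrix $Y$ with $n$ rows satisfies

$$\sigma_j(Y)\le\|Q_jY\|.\tag{6}$$

Put $B_t=e^{-tM}F$, and let $b_1\ge\dots\ge b_f$ be the square roots of the eigenvalues of $B_t^\top B_t$. Those with index above $n$ vanish. By (5) and (6), the others satisfy

$$b_j\le C(1+t)^ne^{-\mu_jt}.\tag{7}$$

Let $U$ be the range of $P^\top$, so that $\dim U\ge k$. For every unit vector $\ell\in U$ and every $t\ge0$, there is $z\in\mathbb R^f$ with

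$$\ell^\top B_tz=1,\qquad\|z\|\le C(1+t)^ne^{\mu_kt},\qquad\|B_tz\|\le C(1+t)^n.\tag{8}$$

Indeed, Assumption 1 lets us solve $PFz=e^{tM}P\ell$ with $\|z\|\le C\|e^{tM}P\|$. Then $PB_tz=P\ell$, and $\ell^\top P=\ell^\top$ gives the first identity. The last bound follows from (5) and $B_tz=P\ell+e^{-tM}(I-P)Fz$.

*Proof of Proposition 1.* Assumption 1 implies $\pi^\top F\ne0$, because $\pi^\top P=\pi^\top$ and $\mathbf 1$ lies in the range of $P$. So almost surely each channel has $a=\sqrt n\,|\pi^\top x(0)|>0$. Then $\|y(u)\|\sim ae^{-\epsilon u}$ and $H(t)\sim a^{-\alpha}e^{\alpha\epsilon t}/(\alpha\epsilon)$. Therefore

$$\tau=t_T+\epsilon^{-1}\log a+o(1).$$

Take $e^{-(\epsilon^{-1}\log a)M}x(0)$ as the corresponding column of $Z$. The eigenvalue bound in (a) follows from (5) and (6).

For (b), we have $WW^\top/d\to I_f$. So with high probability $\lambda_k(XX^\top/d)$ is within a factor $2$ of $b_k^2$, simultaneously for all $t$. The upper bound is (7). By (8), $\|B_t^\top\ell\|\ge1/\|z\|$ for every unit $\ell\in U$, and the Courant–Fischer theorem gives the matching lower bound. The same argument applies to each $j\le k$. $\square$

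### A.2 Slow clocks are rare

**Lemma 1.** *For $t\ge\max\{1,L/\mu_k\}$,*

$$\mathbb E\big[(1+\|w\|^2)\,\mathbb 1\{\tau\le t\}\big]\le Ct^{n/\alpha}\,\delta^{J(t/L)} .$$

*Proof.* Let $m$ be the number of rates with $\mu_jt<L$, and let $P'$ be their spectral projection. The case $m=0$ is trivial. These rates are below $\mu_k$, so $P'F$ maps onto the range $E'$ of $P'$.

The standard Gaussian density multiplied by $1+\|w\|^2$ is at most $C$ times the density of $N(0,2I_f)$. Under the latter law, $\xi=P'Fw$ has a bounded density on $E'$.

If $\tau\le t$, then $H(t)\ge T$, and (4) gives

$$\|e^{-tM}\xi\|=\|P'y(t)\|\le Ct^{1/\alpha}\delta .$$

The determinant of $e^{-tM}$ on $E'$ is $e^{-t(\mu_1+\dots+\mu_m)}$. So the set of such $\xi$ has volume

$$C(t^{1/\alpha}\delta)^me^{t(\mu_1+\dots+\mu_m)}=Ct^{m/\alpha}\delta^{J(t/L)}.$$

There are finitely many possible $P'$, so the constant is uniform in $t$. $\square$

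### A.3 Slow clocks reach every direction

The clock depends on the input. When $M$ has complex eigenvalues, this dependence could in principle rotate all slow channels into a common hyperplane. We rule that out by choosing the direction of $w$ first and then using its length to set the clock.

**Lemma 2.** *Let $1/\mu_k\le s<1/\epsilon$. There is $q$ such that, for all large $T$ and all unit $\ell\in U$,*

$$\mathbb P\big(|\ell^\top x(T)|\ge L^{-q}\delta^{\mu_ks}\big)\ge L^{-q}\delta^{J(s)} .$$

*Proof.* All estimates are uniform in $\ell$ and in $t\in[sL,sL+1]$.

**Step 1: choosing the direction.** Fix $t$, write $B=B_t$, and put $\rho=\delta L^{n+1+1/\alpha}$. Assumption 1 forces $f\ge k$. Since $\mu_ks\ge1$, (7) gives $b_f\le b_k\le\rho$ for large $T$. Since $\pi^\top B=e^{-\epsilon t}\pi^\top F\neq0$ and $\epsilon s<1$, we also have $b_1\ge\rho$ for large $T$.

Let $G=I+B^\top B/\rho^2$ and $v\sim N(0,G^{-1})$. As $G\succeq I$, the density of $w$ is at least $(\det G)^{-1/2}$ times that of $v$. By (7),

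$$(\det G)^{-1/2}=\prod_j(1+b_j^2/\rho^2)^{-1/2}\gtrsim\delta^{J(s)}.$$

We record three facts about $v$.

- The top eigenvalue of the covariance of $v$ is $(1+b_f^2/\rho^2)^{-1}\in[\tfrac12,1]$.
- The top eigenvalue of the covariance of $Bv$ is $b_1^2/(1+b_1^2/\rho^2)\in[\rho^2/2,\rho^2]$.
- With $z$ from (8), the Cauchy–Schwarz inequality and $\mu_ks\ge1$ give
$$\operatorname{Var}(\ell^\top Bv)=\ell^\top BG^{-1}B^\top\ell\ge\frac{(\ell^\top Bz)^2}{z^\top Gz}=\frac1{\|z\|^2+\|Bz\|^2/\rho^2}\gtrsim\delta^{2\mu_ks}.$$

With probability at least $5/6$, the norm of a centred Gaussian vector is within a constant factor of the square root of its top covariance eigenvalue. The constant depends only on the dimension. Apply this to $v$, $Bv$ and $\ell^\top Bv$. For a suitable constant $C_1$, with probability at least $1/2$ the direction $v/\|v\|$ lies in

$$\Theta_t=\big\{\theta\in S^{f-1}:\ \rho/C_1\le\|B_t\theta\|\le C_1\rho,\ \ |\ell^\top B_t\theta|\ge L^{-C_1}\delta^{\mu_ks}\big\}.$$

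The comparison of densities now gives

$$\mathbb P(w/\|w\|\in\Theta_t)\gtrsim\delta^{J(s)}.\tag{9}$$

**Step 2: setting the clock.** Write $w=R\theta$ with $\|\theta\|=1$. The length $R$ is independent of $\theta$ and has density $\chi(r)\propto r^{f-1}e^{-r^2/2}$. Let $H_\theta$ be the function $H$ for the input $F\theta$. By (2), $\tau=t$ exactly when

$$R=c_\theta(t):=\delta H_\theta(t)^{1/\alpha}.$$

The function $c_\theta$ is strictly increasing. For $\theta\in\Theta_t$ and large $T$, (4) gives

$$1\lesssim\frac{e^{-\|M\|}\delta}{C_1\rho}\le c_\theta(t)\le\frac{C_1\sqrt n\,t^{1/\alpha}\delta}{\rho}\le1,\qquad \frac{c_\theta'(t)}{c_\theta(t)}=\frac1{\alpha H_\theta(t)\|B_t\theta\|^\alpha}\ge\frac1{\alpha n^{\alpha/2}t}.$$

Hence $\chi(c_\theta(t))\,c_\theta'(t)\gtrsim1$. Moreover, the choice $w=c_\theta(t)\theta$ produces

$$|\ell^\top x(T)|=c_\theta(t)\,|\ell^\top B_t\theta|\gtrsim\delta^{\mu_ks}.$$

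Change variables from $R$ to $t$. For $q$ large enough, the probability in the lemma is at least

$$\mathbb E_\theta\int_{sL}^{sL+1}\mathbb 1\{\theta\in\Theta_t\}\,\chi(c_\theta(t))\,c_\theta'(t)\,dt\ \gtrsim\ \delta^{J(s)},$$

by Fubini's theorem and (9). $\square$

### A.4 Proofs of Theorems 1 and 2

Put $g(s)=J(s)+2\mu_ks$. This function is piecewise linear with breakpoints $1/\mu_j$. It is increasing for $s\ge1/\mu_2$, where its slope is at least $2\mu_k-\mu_1$. The expression in braces in (3) equals $g(1/\mu_m)$. Hence $D_k=\min_{s\ge1/\mu_k}g(s)$, and the choice $m=k$ shows that $D_k\le k+1$.

**The top eigenvalue.** It is comparable to the trace. If $\epsilon>0$, then (4) at $t=\tau$ gives $\|x(T)\|\le C\delta$ always. It also gives $\|x(T)\|\ge\delta/C$ whenever $\tau\ge1$, an event of probability tending to one. If $\epsilon=0$, then $|\pi^\top x(0)|\le\|x(T)\|\le\sqrt n\|x(0)\|$. These bounds give the stated orders in both theorems.

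**Two moment bounds.** By (5) and (4), respectively,

$$\|Qx(T)\|\le C(1+\tau)^ne^{-\mu_k\tau}\|w\|,\qquad\text{and}\qquad\|Qx(T)\|\lesssim\delta\ \text{ if }\tau\le L/\mu_k.\tag{10}$$

Fix $s_0\ge1/\mu_k$. Split the event $\tau>s_0L$ into the events $t-1<\tau\le t$, for $t=s_0L+1,s_0L+2,\dots$. Lemma 1 and (10) give

$$\mathbb E\big[\|Qx(T)\|^2\,\mathbb 1\{\tau>s_0L\}\big]\le\sum_tCt^Ce^{-Lg(t/L)}\lesssim\delta^{\min_{s\ge s_0}g(s)}.\tag{11}$$

To justify the last step, fix a large constant $N$. There are at most $NL$ terms with $t\le NL$. Since $g(s)\ge2\mu_ks$, the remaining terms sum to at most $\delta^{\mu_kN}$ for large $T$.

Lemma 1 and the second bound in (10) also give

$$\mathbb E\big[\|Qx(T)\|^2\,\mathbb 1\{\tau\le L/\mu_k\}\big]\lesssim\delta^{2+J(1/\mu_k)}=\delta^{g(1/\mu_k)}.\tag{12}$$

*Proof of Theorem 2.* Apply (6) to $K_{T,\infty}^{1/2}$, and use (11) and (12) with $s_0=1/\mu_k$. This gives

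$$\lambda_k(K_{T,\infty})\le\mathbb E\|Qx(T)\|^2\lesssim\delta^{D_k}.$$

A minimizer $s$ of $g$ satisfies $s\le1/\mu_2<1/\epsilon$. By Lemma 2, $\ell^\top K_{T,\infty}\ell\gtrsim\delta^{g(s)}=\delta^{D_k}$ for every unit $\ell\in U$. The Courant–Fischer theorem finishes the proof. $\square$

*Proof of Theorem 1.* Write $s_*=s_k(\beta)$. Since $d=\delta^{-\beta+o(1)}$, with high probability every column of $W$ has norm at most $L$. On that event $\|x_i(T)\|\le L^2$ for every channel $i$.

**Upper bounds.** By (6),

$$\lambda_k(K_{T,d})\le\frac1d\sum_i\|Qx_i(T)\|^2,\qquad \max_{|S|=k}\sigma_k(X_S(T))\le\sqrt k\,\max_i\|Qx_i(T)\|.\tag{13}$$

If $s_*=1/\mu_k$, the first upper bound follows from (11), (12) and Markov's inequality. The second follows from (10).

Otherwise, choose $s_0\in(1/\mu_k,s_*)$, so that $J(s_0)>\beta$. By Lemma 1 and a union bound, with high probability every clock exceeds $s_0L$. Markov's inequality and (11) then bound the first quantity in (13) by $\delta^{\min_{s\ge s_0}g(s)-o(1)}$. By (10), the second is at most $\delta^{\mu_ks_0-o(1)}$. Now let $s_0$ increase to $s_*$.

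**Lower bounds.** The function $J$ decreases strictly until it reaches its minimum, which is $0$ if $\epsilon>0$ and $1$ if $\epsilon=0$. By hypothesis, $\beta$ exceeds this minimum. Hence $s_*<1/\epsilon$, and $J(s)<\beta$ for every $s>s_*$.

Fix $s\in(s_*,1/\epsilon)$. With $q$ from Lemma 2, put $a=L^{-q}\delta^{\mu_ks}$ and $p=L^{-q}\delta^{J(s)}$. Then $dp\ge e^{\eta L}$ for some $\eta>0$ and all large $T$.

Take a net of the unit sphere of $U$ with mesh $a/(2L^2)$ and $e^{O(L)}$ points. For each net point $\ell$, Lemma 2 and Chernoff's bound show that at least $dp/2$ channels satisfy $|\ell^\top x_i(T)|\ge a$, except with probability $e^{-dp/8}$. A union bound shows that, with high probability,

$$\text{every unit }\ell\in U\text{ satisfies }|\ell^\top x_i(T)|\ge a/2\text{ for at least }dp/2\text{ channels }i.\tag{14}$$

By the Courant–Fischer theorem, $\lambda_k(K_{T,d})\ge pa^2/8\gtrsim\delta^{g(s)}$. Since $g$ increases beyond $1/\mu_2$, its infimum over $(s_*,1/\epsilon)$ is $D_k(\beta)$. This proves the first formula.

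For the second, let $V$ have $k$ orthonormal columns in $U$, and put $Y=V^\top X(T)$. By (14), $Y$ has rank $k$. Choose $S$ with $|S|=k$ to maximize $|\det Y_S|$. By Cramer's rule, every column of $Y$ is a combination of the columns of $Y_S$ with coefficients in $[-1,1]$. So (14) implies $\sqrt k\,\|Y_S^\top e\|\ge a/2$ for every unit $e\in\mathbb R^k$. Therefore

$$\sigma_k(X_S(T))\ge\sigma_k(Y_S)\ge\frac{a}{2\sqrt k}.$$

Letting $s$ decrease to $s_*$ completes the proof. $\square$

*Proof of Corollary 1.* We have $\beta_k=J(1/\mu_k)$. If $\beta\ge\beta_k$, then $\mu_ks_*=1$. Some $k$ channels therefore have $\sigma_k=\delta^{1+o(1)}$, while every channel has norm at most $C\delta$.

If $\beta<\beta_k$, the preceding proof shows that with high probability all clocks exceed $1$. By (4), all channels then have norm at least $\delta/C$. So every choice of $k$ channels has condition number at least $\delta^{1-\mu_ks_*+o(1)}$, and $\mu_ks_*>1$. $\square$

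### A.5 Proof of Theorem 3

Let $\Phi$ be the map $x(0)\mapsto x(T)$. It is odd, because the vector field is odd.

**Lipschitz bound in case (i).** Here $\|e^{-tM}\|\le e^{-\epsilon t}$ and $\|M\|\le2+\epsilon$. Implicit differentiation of (2) at $x(0)\ne0$ gives

$$D\Phi=e^{-\tau M}-My(\tau)\,\nabla\tau^\top,\qquad\|\nabla\tau\|\le\alpha\|y(\tau)\|^\alpha\int_0^\tau\|y(u)\|^{-\alpha-1}\,du .$$

Since $\|y(\tau)\|\le e^{-\epsilon(\tau-u)}\|y(u)\|$,

$$\|D\Phi\|\le1+\alpha(2+\epsilon)\int_0^\tau e^{-(1+\alpha)\epsilon(\tau-u)}\,du\le\Lambda .$$

As $\Phi$ is continuous at $0$, it is $\Lambda$-Lipschitz.

**Lipschitz bound in case (ii).** The vector field is $C^1$ in $x$. Its Jacobian is $-\|x\|^\alpha M(t)S$ with $S=I+\alpha xx^\top/\|x\|^2$, and it vanishes at $x=0$. For a unit vector $h$, put $u=h^\top Sh$. We have $S^2=(2+\alpha)S-(1+\alpha)I$. As in the proof of the Kantorovich inequality, this gives

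$$\|Sh\|^2=(2+\alpha)u-(1+\alpha)\le\frac{(2+\alpha)^2}{4(1+\alpha)}\,u^2\le(1+\epsilon)^2u^2 .$$

Hence $h^\top M(t)Sh\ge(1+\epsilon)u-\|Sh\|\ge0$. Solutions of the variational equation have nonincreasing norm, so $\Phi$ is $1$-Lipschitz.

**The spectral bound.** We use the following result.

> **Waist inequality** (Akopyan & Karasev, 2018, Theorem 4.2). Let $\nu$ be a radially symmetric measure on $\mathbb R^f$, and let $\psi:\mathbb R^f\to\mathbb R^m$ be odd and continuous, with $m<f$. For every $t>0$, the $t$-neighbourhood of $\psi^{-1}(0)$ has $\nu$-measure at least that of the $t$-neighbourhood of $\mathbb R^{f-m}\subset\mathbb R^f$.

Put $r=(1+(2+\epsilon)\alpha T)^{-1/\alpha}$. As in Proposition 3 of the DeepGRAND paper,

$$\frac{d}{dt}\|x\|^{-\alpha}=\alpha\,\frac{x^\top Mx}{\|x\|^2}\le\alpha(2+\epsilon).$$

So $\|w\|\ge1$ implies $\|x(T)\|\ge r$.

Let $m=k-1$, and let $V\in\mathbb R^{n\times m}$ consist of orthonormal eigenvectors for the top $m$ eigenvalues of $K_{T,\infty}$. The map $\psi(w)=V^\top\Phi(Fw)$ is odd and $\Lambda$-Lipschitz. Apply the waist inequality with $t=r/(\sqrt2\Lambda)$, taking $\nu$ to be the standard Gaussian measure restricted to $\|w\|\ge1$. Since $t^2\le1/2$,

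$$\begin{aligned}\mathbb P\big(\|w\|\ge1,\ \|\psi(w)\|\le r/\sqrt2\big)&\ge\mathbb P(|w_f|\ge1)\;\mathbb P\big(w_1^2+\dots+w_m^2<t^2\big)\\&\ge0.3\,e^{-1/4}\,\frac{(r/2\Lambda)^m}{\Gamma(m/2+1)} .\end{aligned}$$

On this event, $\|x(T)\|^2-\|V^\top x(T)\|^2\ge r^2/2$. This difference is always nonnegative, and its expectation is $\sum_{j\ge k}\lambda_j(K_{T,\infty})$. The theorem follows because $0.15\,e^{-1/4}>1/9$. $\square$

## B Attention computed from the encoded features

In linear GRAND and DeepGRAND, $A$ is a function of the keys and queries $X(0)\Omega=FW\Omega$, so it is not independent of $W$. Theorem 1 still holds after conditioning on them.

Let $\Omega$ have a fixed number of columns. Suppose that its rows split into two halves $\Omega_1,\Omega_2$ such that the eigenvalues of each $\Omega_i^\top\Omega_i$ stay in a fixed compact subset of $(0,\infty)$. This holds with high probability for independent Gaussian entries of variance $1/d$. Condition on $W\Omega=Y$, for any fixed $Y$ whose attention matrix is irreducible and satisfies Assumption 1.

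Split $W=(W_1,W_2)$ accordingly. By Bayes' formula, the conditional law of $W_1$ has density $p(Y\mid W_1)/p(Y)$ with respect to its unconditional law, where $p$ denotes the density of $W\Omega$. The numerator is a Gaussian density with row covariance $\Omega_2^\top\Omega_2$, so it is uniformly bounded. The denominator is bounded below uniformly in $d$. The same holds for $W_2$.

Every high-probability estimate in Appendix A.4 therefore holds conditionally for each half of the channels. The bounds on the right-hand sides of (13) combine over the two halves, as do the trace bounds. The lower bound (14) needs only one half. Hence Theorem 1 and Corollary 1 hold conditionally on $W\Omega=Y$, with the same exponents.
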